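# The Price of Mass: A Square-Root Law for Forced-Weight KV Caches with Normalized Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention kernel without per-key biases counts each cached entry once. A compressed KV cache that runs on it cannot reweight its entries, although it may rewrite their keys and values. We ask how many entries such a cache needs to preserve a head's output when further tokens are appended. For queries uniform on the unit sphere of $\mathbb R^d$, and for every $N$-token cache with bounded values and bounded logit variance, the answer is $(1+\frac{\log N}{d-1})^{(d-1)/2}$. The exponent is exact up to a factor $1+o(1)$ as $N$ grows and the mean squared error tends slowly to zero. When $d\gg\log N$ this is $N^{1/2+o(1)}$, while eviction needs $\Omega(N)$ entries and free weights need $N^{o(1)}$. The lower bound covers trained keys and values of any norm, and it follows from an entropic Blaschke–Santaló inequality. The upper bound subsamples the cache and adds noise to the kept keys. We also determine the exponent for a class of anisotropic Gaussian keys with growing logit variance, and we bound what a nonzero query mean can save under Gaussian queries.

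## 1 Introduction

A transformer keeps one key and one value per past token and head, and at long context this cache must be compressed. Shi and Gu [1] observed that eviction differs from classical subset selection in one respect: its weights are *forced*, since softmax renormalizes over whatever is kept. They measured that the best subset they could find barely improves on keeping the largest weights. This leaves open whether the limit comes from selecting tokens or from the forced weights themselves. Merging, prefix tuning [4] and Cartridges [3] write new keys and values, but each entry still counts once. Attention Matching [2] frees the weights by adding a bias to each logit, which the kernel must support or which must be folded back into the keys [5]. We determine what forced weights cost when the cache may hold anything.

The cost appears when the compressed cache is followed by a question or by generated text. The new tokens compete with the prefix for attention, so the prefix must retain its total mass as well as its output [2]. A free weight lets one entry carry the mass of $N$ tokens. An eviction rule has to keep nearly all $N$.

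For unit-norm queries, rewriting the keys closes half of this gap on a logarithmic scale. Noise on a key raises its expected mass by a factor that depends only on the norm of the query, and about $\sqrt w$ noisy copies of a key act like one key of weight $w$ (§3). For uniformly distributed queries in dimension $d\gg\log N$, no choice of keys and values does better. Every cache with bounded values and logit variance needs $N^{1/2+o(1)}$ entries at slowly vanishing error, and we obtain the corresponding exponent in every dimension (§2).

Our main contribution is the lower bound behind this law. Under uniform queries, it bounds the size of every forced-weight replacement of an arbitrary cache in terms of the entropy of its attention rows and the covariance of the attended keys. Earlier lower bounds that also apply to reweighted caches cannot detect this cost, since reweighted caches of bounded size exist in the same setting (App. B).

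## 2 Operator and Budget Bounds

**Definition 2.1 (Terminology).** A *cache* is a list of $N$ keys $k_j\in\mathbb R^d$, $d\ge2$, with Euclidean values $\|v_j\|\le1$. The softmax scale is absorbed into the keys. At a query $q$, the *mass*, attention row and output are
$$Z=\sum_je^{\langle q,k_j\rangle},\qquad p_j=e^{\langle q,k_j\rangle}/Z,\qquad \mu=\sum_jp_jv_j,$$
and the row has entropy $H=-\sum_jp_j\log p_j$. A *replacement* of size $s$ is any list of $s$ keys $k_i'$ and values $v_i'$, of any norm, with mass $Z'$ and output $\mu'$. Its error is
$$\mathrm{err}(q)=\sup_{z>0,\ \|u\|\le1}\left\|\frac{Z\mu+zu}{Z+z}-\frac{Z'\mu'+zu}{Z'+z}\right\|.$$
It is *$\varepsilon$-accurate* for a query distribution $Q$ if $\mathbb E_Q\,\mathrm{err}^2\le\varepsilon^2$. We write $s^\star$ for the least size of an $\varepsilon$-accurate replacement.

Here $z$ and $u$ are the mass and output of the appended tokens. For $q\neq0$, one token realizes any such pair, and $z\to0$ gives the error studied in [1]. Throughout, $0<\varepsilon\le1/20$, logarithms are natural, $c$ and $C$ are positive absolute constants, and $\sigma$ is the uniform distribution on the unit sphere. We set
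$$\eta=\frac{\varepsilon^2}{80},\qquad b=2+\log\frac1\eta,\qquad L(m)=\frac{d-1}2\log\Big(1+\frac m{d-1}\Big).$$
For $m\ge0$, the function $L$ is increasing, concave and $\frac12$-Lipschitz, with $L(m)\le m/2$.

**Lemma 2.2.** Every replacement has $\mathrm{err}\ge\frac{|Z'-Z|}{2(Z'+Z)}$. If its values have norm at most $1$, then
$$\mathrm{err}\le\min\big\{2,\ |Z'/Z-1|+\|Z'\mu'/Z-\mu\|\big\}.$$
In particular, a kept subset with dropped mass $\bar p=1-Z'/Z$ has $\bar p/4\le\mathrm{err}\le2\bar p$.

The reduction to matching mass and output is due to [2], and the bound $2\bar p$ is known for the output alone [9]. The lemma settles selection in this setting. For every choice of values, keeping the tokens of largest mean attention minimizes $\mathbb E\,\mathrm{err}$ among subsets of a given size, up to a factor of $8$. Any larger gain must come from rewriting the cache.

**Theorem 2.3 (Square-root law).** Let $Q=\sigma$, and suppose that every key lies within $\kappa\sqrt d$ of the mean key. With $L=L(\log N)$,
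$$(1-306\varepsilon^2)L-\kappa^2-b\ \le\ \log s^\star\ \le\ L+2\kappa^2+2\sqrt{bL}+4b.$$
At the same accuracy, eviction needs at least $(1-4\varepsilon)^2e^{-2\kappa^2}N$ entries, and $\lceil4e^{2\kappa^2}/\varepsilon^2\rceil$ entries suffice with free weights.

The hypothesis says that each centered logit has variance at most $\kappa^2$. Suppose that $\varepsilon\to0$, that $\kappa^2+\log(1/\varepsilon)=o(\log N)$, and that $d/\log N\to\infty$. Then eviction, forced weights and free weights need
$$N^{1-o(1)},\qquad N^{1/2+o(1)},\qquad N^{o(1)}$$
entries, respectively, on every such cache. If instead $d$ and $\kappa$ are fixed and $\varepsilon\to0$ with $\log(1/\varepsilon)=o(\log\log N)$, then $s^\star=(\log N)^{(d-1)/2+o(1)}$. All proofs are in App. A.

**Entropy and curvature.** The lower bound is a case of a result with no assumption on the keys. Let $\Gamma(q)$ be the covariance under $p$ of the keys projected onto $q^\perp$, and set
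$$\Lambda(q)=\frac12\log\det\nolimits_{q^\perp}\Big(I+\frac{H(q)I+\Gamma(q)}d\Big).$$

**Theorem 2.4 (Curvature bound).** Let $Q=\sigma$ and $\ell\ge0$. For every cache such that $\Lambda(q)\ge\ell$ with probability at least $1-\varepsilon^2$,
$$\log s^\star\ge(1-306\varepsilon^2)\,\ell-4.$$
Moreover, $\Lambda(q)\ge L(H(q))-\frac12$ at every unit query.

On the sphere, $\log Z$ is the support function of a convex set whose radii of curvature are the eigenvalues of $HI+\Gamma$. A replacement acts as a softened polytope with $s$ vertices, and we show that each vertex can serve only about an $e^{-\Lambda}$ share of the queries. Multiplying the mass by $w$ adds a ball of radius $\log w$ to the set, which is why mass costs entries.

**Sharper rows.** Both terms in $\Lambda$ are needed. Together they remain exact for random keys with logit variance of order $\log N$, where Theorem 2.3 is no longer tight.

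**Theorem 2.5 (Gaussian keys).** Let $Q=\sigma$, let the keys be independent $\mathcal N(0,d\Sigma)$ vectors, and let the values be arbitrary in the unit ball. Fix $\varepsilon$ and $\gamma\in[0,1)$. Suppose that, as $N\to\infty$,
$$d/\log N\to\infty,\qquad\|\Sigma\|_{\rm op}=o(\log N),\qquad\operatorname{tr}\Sigma=(2\gamma+o(1))\log N.$$
Put $\ell_N=\frac{1-\gamma}2\log N+\frac12\log\det(I+\Sigma)$. With probability tending to one,
$$(1-C\varepsilon^2)\ell_N-o(\log N)\le\log s^\star\le\ell_N+o(\log N).$$

For isotropic keys, $\ell_N/\log N\to(1+\gamma)/2$. The exponent therefore rises from $1/2$ toward $1$ as the rows sharpen.

## 3 Construction

**Noisy eviction.** Given keep probabilities $x_j\in(0,1]$, keep token $j$ independently with probability $x_j$. Leave its value unchanged and replace its key by $k_j+r_j\omega_j$, where the $\omega_j\sim\sigma$ are independent. Choose the radius $r_j\ge0$ so that
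$$\mathbb E\,e^{r_j\langle q,\omega_j\rangle}=1/x_j\quad\text{for every unit }q.$$
The result is an ordinary cache whose mass and numerator are unbiased at every unit query.

**Theorem 3.1 (Noise in place of weights).** Let $Q$ be any distribution on the unit sphere. Suppose that caps $\pi_j\in(0,1]$ satisfy $\mathbb E_Q\sum_jp_j\mathbf 1\{p_j>\pi_j\}\le\eta$. Put $L_j=L(\log(1/\pi_j))$ and
$$x_j=\min\big\{1,\ \pi_j\exp\big(L_j+2\sqrt{bL_j}+3b\big)\big\}.$$
With probability at least $1/2$, noisy eviction returns an $\varepsilon$-accurate replacement of size at most $4\sum_jx_j$.

The cap $\pi_j$ is essentially the peak attention of token $j$, which is the kind of score that KVzip estimates [10]. Since $\pi_je^{L_j}\le\sqrt{\pi_j}$, it suffices to keep each token with probability about the square root of its peak attention.

**Weighted caches.** The same construction removes the weights from the output of any method that uses integer weights.

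**Corollary 3.2.** Consider $M$ entries with values in the unit ball and positive integer weights $w_i$ summing to $N$. For any $Q$ on the unit sphere, they have an $\varepsilon$-accurate replacement of size at most
$$4e^{\sqrt{2b\log N}+3b}\sum_i\sqrt{w_i}.$$
For fixed $\varepsilon$, this is at most $\sqrt{MN}\,N^{o(1)}$.

**Unnormalized queries.** When the query norm varies, noise produces a weight that fluctuates with it. On the other hand, a nonzero query mean supplies a direction along which a key shift imitates a bias. The next result quantifies both effects.

**Theorem 3.3 (Gaussian queries).** Let $Q=\mathcal N(\bar q,\Sigma_Q)$ with $\Sigma_Q$ nonsingular, and let $R^2=\bar q^\top\Sigma_Q^{-1}\bar q$. Suppose that $H(q)\ge H_0\ge0$ with probability at least $1-\varepsilon^2$, and put $H_1=(1-148\varepsilon^2)H_0$. Then
$$\log(4s^\star)\ge\max\Big\{H_1-12\varepsilon\big(R+\sqrt{2d}\big),\ \tfrac12(H_1-12\varepsilon R)\Big\}.$$
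Conversely, if all $N$ keys are equal and $H_0=\log N$, then
$$\log s^\star\le\max\Big\{H_0-c\varepsilon\big(R+\sqrt d\big),\ \tfrac12(H_0-c\varepsilon R),\ 0\Big\}+C\big(\sqrt{bH_0}+b\big).$$

Thus the query mean offsets at most $O(\varepsilon R)$ nats of entropy, however the keys are chosen. If $R+\sqrt d=O(\log N)$ and $\varepsilon\to0$, rows of entropy $(1-o(1))\log N$ require $N^{1-o(1)}$ entries. For $N$ equal keys in fixed dimension, at slowly vanishing error, normalizing a standard Gaussian query therefore lowers the optimal budget from nearly linear to polylogarithmic.

**Limitations.** Our results concern the output of one head and do not bound next-token loss. The lower bounds rely on the appended tokens in Definition 2.1 and assume uniform or Gaussian queries. The upper bounds are asymptotic, and we report no experiments (App. C).

## A Proofs

We prove the general bounds, Theorems 2.4 and 3.1, and then deduce Theorems 2.3 and 2.5. Theorem 3.3 comes last.

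### A.1 Identities

*Proof of Lemma 2.2.* Take $z=Z$ and $u=\pm e$ for a unit vector $e$. The two error vectors differ by $2(\frac12-\frac Z{Z'+Z})e$, so one of them has norm at least $\frac{|Z'-Z|}{2(Z'+Z)}$.

For the upper bound, call the two outputs $o$ and $o'$. Both lie in the unit ball, and
$$o-o'=\frac{Z\mu-Z'\mu'+(Z'-Z)o'}{Z+z}.$$
This proves the bound, also when the replacement carries positive weights. For a subset, both terms of the bound are at most $\bar p$, and $Z'+Z\le2Z$. ∎

By Markov's inequality, every $\varepsilon$-accurate replacement satisfies
$$Q\big(Z'/Z\notin(\tfrac12,2)\big)\le36\varepsilon^2,\qquad Q\big(Z'/Z\notin(\tfrac13,3)\big)\le16\varepsilon^2.\tag{1}$$

**Lemma A.1 (Truncation).** Let $Y_j\ge0$ be independent with $\sum_j\mathbb EY_j\le1$, and let $\|u_j\|\le1$. For every $\tau>0$,
$$\mathbb E\Big\|\sum_j(Y_j-\mathbb EY_j)u_j\Big\|\le\sqrt\tau+2\sum_j\mathbb E[Y_j;\,Y_j>\tau].$$

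*Proof.* Split each $Y_j$ according to whether $Y_j\le\tau$. The centered sum of the small parts has second moment at most $\sum_j\mathbb E[Y_j^2;Y_j\le\tau]\le\tau$. The triangle inequality handles the large parts. ∎

### A.2 Curvature

For a smooth function $G$ on the sphere, let $\nabla_S$ denote spherical derivatives and define, on $q^\perp$,
$$D^2G=\nabla_S^2G+G\,I,\qquad\Lambda_G=\tfrac12\log\det(I+D^2G/d).$$
If $G$ is the restriction of a smooth function on $\mathbb R^d$, then
$$D^2G=\nabla^2G|_{q^\perp}+\big(G-\langle q,\nabla G\rangle\big)I.\tag{2}$$
Hence $D^2$ annihilates linear functions. Differentiating $\log Z$ gives $D^2\log Z=\Gamma+HI\succeq0$, so $\Lambda=\Lambda_{\log Z}$.

We use two published facts.

*Support functions* [14, §2.5]. If $h>0$ is smooth and $D^2h\succ0$, then $h$ is the support function of a convex body with the origin in its interior. The map $y(q)=\nabla_Sh(q)+h(q)q$ is a diffeomorphism from the sphere onto the boundary of that body, and its differential is $D^2h$. In particular, $\langle q,y(\tilde q)\rangle\le h(q)$ for all unit $q,\tilde q$.

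*Entropic Santaló inequality* [11, Theorem 1.1 and equation (2)]. Let $X,Y$ be random vectors in $\mathbb R^d$ with finite second moments and finite differential entropies $\operatorname{Ent}X$, $\operatorname{Ent}Y$. Then
$$\operatorname{Ent}X+\operatorname{Ent}Y\le d\log2\pi+\sup_{\text{couplings}}\mathbb E\langle X,Y\rangle-\langle\mathbb EX,\mathbb EY\rangle.\tag{3}$$
This is stated in [11] for centered $X$, and (3) follows by translating $X$.

The next lemma bounds the contribution of a single replacement key.

**Lemma A.2 (One key).** Let $\varphi\ge0$ be smooth on the sphere with $D^2\varphi\succeq0$, and let $a=\int e^{-\varphi}d\sigma$. Then
$$\int e^{-\varphi}\Lambda_\varphi\,d\sigma\le a\Big(\log\frac1a+\frac12\Big).$$

*Proof.* Draw $q$ from $\nu=e^{-\varphi}\sigma/a$, and let $K=\mathrm{KL}(\nu\|\sigma)$. Then $K+\mathbb E\varphi=\log(1/a)$. Put $h=\varphi+d$, so that $D^2h=D^2\varphi+dI\succ0$, and let $y$ be its boundary map. Let $r$ be the norm of an independent standard Gaussian vector in $\mathbb R^d$, and set
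$$X=\frac{rq}{h(q)},\qquad Y=r\,y(q).$$

The density of $rq$ is the standard Gaussian density times $\frac{d\nu}{d\sigma}(q)$, so its entropy is $\frac d2\log(2\pi e)-K$. The maps $rq\mapsto X$ and $rq\mapsto Y$ are diffeomorphisms of $\mathbb R^d\setminus\{0\}$. The first has Jacobian $h^{-d}$. The differential of the second acts as $D^2h$ on $q^\perp$ and sends $q$ to $y(q)$, so its Jacobian is $h\det D^2h$. Therefore
$$\operatorname{Ent}X+\operatorname{Ent}Y=d\log(2\pi e)-2K+\mathbb E\log\det(D^2h/h).$$

In any coupling, write $X=rq/h(q)$ and $Y=\tilde r\,y(\tilde q)$. The support inequality gives $\langle X,Y\rangle\le r\tilde r$, and $\mathbb Er\tilde r\le d$ by Cauchy–Schwarz. Thus (3) yields
$$\mathbb E\log\det(D^2h/h)\le2K+\|\mathbb EX\|\,\|\mathbb EY\|.$$
Since $h\ge d$ and $(\mathbb Er)^2\le d$, the last product is at most $\|\mathbb E\,y(q)\|$.

The divergence theorem on the sphere gives $\int\nabla_Sf\,d\sigma=(d-1)\int fq\,d\sigma$. With $f=e^{-\varphi}$, this reads $\mathbb E\nabla_S\varphi=-(d-1)\mathbb Eq$. It follows that $\mathbb E\,y(q)=\mathbb E[(\varphi+1)q]$, which has norm at most $\mathbb E\varphi+1$.

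Finally,
$$2\Lambda_\varphi=\log\det(D^2h/h)+(d-1)\log(1+\varphi/d)\le\log\det(D^2h/h)+\varphi.$$
Combining these bounds gives $2\,\mathbb E\Lambda_\varphi\le2K+2\,\mathbb E\varphi+1=2\log(1/a)+1$. ∎

**Proposition A.3.** Let $G$ be smooth on the sphere with $D^2G\succeq0$, and let $Z'=\sum_{i=1}^se^{\langle q,k_i'\rangle}$. Suppose that
$$\Lambda_G\ge\ell\ge0\qquad\text{and}\qquad\tfrac13<Z'e^{-G}<3$$
on a set $\Omega$ with $\sigma(\Omega)\ge1-\delta\ge\frac12$. Then $\log s\ge(1-18\delta)\ell-4$.

*Proof.* Add $\log3$ to $G$. This only increases $D^2G$, and now $T=Z'e^{-G}$ lies in $(\frac19,1)$ on $\Omega$. Write $F'=\log Z'$, and for $t>0$ define
$$\Phi=t^{-1}\log\big(e^{tG}+e^{tF'}\big),\qquad\rho=e^{t(G-\Phi)}\in(0,1).$$
Direct differentiation gives
$$D^2\Phi=\rho D^2G+(1-\rho)D^2F'+t\rho(1-\rho)(\nabla_SG-\nabla_SF')^{\otimes2}+\big(\Phi-\rho G-(1-\rho)F'\big)I.$$
Every term is positive semidefinite. Hence $D^2\Phi\succeq\rho D^2G$, and concavity of the logarithm gives $\Lambda_\Phi\ge\rho\Lambda_G\ge0$.

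The functions $\varphi_i=\Phi-\langle q,k_i'\rangle$ are nonnegative and have $D^2\varphi_i=D^2\Phi$. Let $a_i=\int e^{-\varphi_i}d\sigma$ and $A_t=\sum_ia_i=\int e^{F'-\Phi}d\sigma$. Summing Lemma A.2 over $i$ and applying Jensen's inequality,
$$\ell\int_\Omega\rho\,e^{F'-\Phi}d\sigma\le\sum_ia_i\Big(\log\frac1{a_i}+\frac12\Big)\le A_t\Big(\log\frac s{A_t}+\frac12\Big).$$
As $t\to\infty$, we have $e^{F'-\Phi}\to\min(1,T)$ everywhere and $\rho\to1$ on $\Omega$. By bounded convergence,
$$\ell B\le A\big(\log(s/A)+\tfrac12\big),\qquad\text{where }A=\int\min(1,T)\,d\sigma,\quad B=\int_\Omega T\,d\sigma.$$
Now $\frac1{18}\le B\le A\le B+\delta$. Thus $B/A\ge1-18\delta$ and $\log(1/A)+\frac12<4$. ∎

*Proof of Theorem 2.4.* Apply Proposition A.3 to $G=\log Z$. By (1), we may take $\delta=17\varepsilon^2$. For the last claim, $\Lambda\ge\frac{d-1}2\log(1+H/d)$, which differs from $L(H)$ by at most $\frac{d-1}2\log\frac d{d-1}\le\frac12$. ∎

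### A.3 Noise

**Lemma A.4.** Let $q$ be a unit vector, $\omega\sim\sigma$, $r\ge0$, and $W=e^{r\langle q,\omega\rangle}$. Suppose that $w=\mathbb EW\le e^{m-L(m)-1}$ for some $m\ge0$. Then for $0<\theta\le1$,
$$\mathbb EW^{1+\theta}\le e^2\,w^{1+\theta}\,e^{\theta(1+\theta)L(m)}.$$

*Proof.* Assume $r>0$, since the claim is trivial otherwise. Let $\psi(r)=\log\mathbb Ee^{r\langle q,\omega\rangle}$ and $\alpha=(d-1)/2$. The derivative $\psi'$ is the Bessel ratio $I_{d/2}/I_{d/2-1}$, for which Amos [15] proves
$$\frac r{\alpha+\sqrt{r^2+(\alpha+1)^2}}\le\psi'(r)\le t(r):=\frac r{\alpha+\sqrt{r^2+\alpha^2}}.$$
Each bound has antiderivative $S-\alpha\log(\alpha+S)$, where $S$ is its square root. The difference of the bounds therefore integrates over $(0,\infty)$ to $1-\alpha\log(1+\frac1{2\alpha})\le1$. With $\psi_0(r)=\int_0^rt$, we obtain $\psi_0-1\le\psi\le\psi_0$.

The function $t$ satisfies $r(1-t^2)=2\alpha t$, so $\psi_0=rt+\alpha\log(1-t^2)$, as one checks by differentiating. In terms of the increasing function $m_r=r\,t(r)$, these identities become
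$$\psi_0(r)=m_r-L(m_r),\qquad r^2=m_r(2\alpha+m_r).$$
Consequently,
$$\Big(\frac{\psi_0(r)}r\Big)'=\frac{L(m_r)}{r^2}=\frac{L(m_r)}{m_r}\cdot\frac1{2\alpha+m_r},$$
which decreases in $r$ because $L$ is concave. Integrating from $r$ to $(1+\theta)r$ gives
$$\psi_0((1+\theta)r)\le(1+\theta)\psi_0(r)+\theta(1+\theta)L(m_r).$$
By hypothesis, $\psi_0(r)\le\log w+1\le m-L(m)$. Since $x-L(x)$ is strictly increasing, $m_r\le m$. Substituting these two bounds proves the lemma. ∎

*Proof of Theorem 3.1.* Fix a unit query. Token $j$ contributes $Y_j=p_jB_jW_j$ to $Z'/Z$, where $B_j\sim\mathrm{Bernoulli}(x_j)$ and $W_j=e^{r_j\langle q,\omega_j\rangle}$. Thus $\mathbb EY_j=p_j$. Tokens with $x_j=1$ have $r_j=0$ and cause no error, so we omit them.

Take $\tau=\eta^2\ge e^{-2b}$. For each remaining token, Lemma A.4 applies with $w=1/x_j$ and $m=\log(1/\pi_j)$. If $p_j\le\pi_j$, then
$$\mathbb E[Y_j;Y_j>\tau]\le\tau^{-\theta}\,\mathbb EY_j^{1+\theta}\le e^2p_j\Big(\frac{\pi_je^{(1+\theta)L_j}}{\tau x_j}\Big)^\theta\le e^2p_j\exp\Big(\theta^2L_j-\theta\big(2\sqrt{bL_j}+b\big)\Big).$$
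With $\theta=\min\{1,\sqrt{b/L_j}\}$, the last exponent is at most $-b$, so the bound is at most $\eta p_j$. If $p_j>\pi_j$, we use the bound $p_j$, and these terms have total $Q$-average at most $\eta$.

Apply Lemma A.1 once with $u_j=1$ and once with $u_j=v_j$. Averaged over the construction and the query, each of $|Z'/Z-1|$ and $\|Z'\mu'/Z-\mu\|$ is at most $5\eta$. Lemma 2.2 then gives $\mathbb E\,\mathrm{err}^2\le20\eta=\varepsilon^2/4$. The expected size is $\sum_jx_j$, and two applications of Markov's inequality finish the proof. ∎

*Proof of Corollary 3.2.* View entry $i$ as $w_i$ identical tokens. Each has attention at most $1/w_i$ at every query, so we take this as its cap. Then use $L(\log w_i)\le\frac12\log w_i\le\frac12\log N$ and $\sum_i\sqrt{w_i}\le\sqrt{MN}$. ∎

### A.4 Square-root law

*Proof of Theorem 2.3.* Subtracting the mean key does not change $p$, and for centered keys Jensen's inequality gives $Z\ge N$. Comparing even moments with those of a Gaussian gives $\mathbb E_\sigma e^{\langle q,k\rangle}\le e^{\|k\|^2/(2d)}$. Hence
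$$\mathbb E_\sigma\sum_jp_j^2\le e^{2\kappa^2}/N.\tag{4}$$

For the lower bound, $H\ge-\log\sum_jp_j^2$. By (4), $H\ge\log N-2\kappa^2-2\log(1/\varepsilon)$ with probability at least $1-\varepsilon^2$. On that event,
$$\Lambda\ge\max\big\{0,\ L-\kappa^2-\log(1/\varepsilon)-\tfrac12\big\}.$$
Theorem 2.4 gives the claim, because $b\ge\log(1/\varepsilon)+5$.

For the upper bound, (4) shows that the common cap $\pi=\min\{1,e^{2\kappa^2}/(\eta N)\}$ is admissible in Theorem 3.1. It has $L_j\le L$, and $4/\eta\le e^b$.

If a subset $A$ is $\varepsilon$-accurate, Lemma 2.2 shows that its mean kept mass is at least $1-4\varepsilon$. By Cauchy–Schwarz and (4), that mean is at most $(|A|e^{2\kappa^2}/N)^{1/2}$.

For free weights, draw $s$ tokens uniformly with replacement and give each weight $N/s$. Each of the two terms in Lemma 2.2 has mean square at most $\frac Ns\mathbb E\sum_jp_j^2$. Thus $\mathbb E\,\mathrm{err}^2\le4e^{2\kappa^2}/s$. ∎

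### A.5 Gaussian keys

*Proof of Theorem 2.5.* Write $k_j=(d\Sigma)^{1/2}g_j$ with $g_j$ standard Gaussian, and put $y=(d\Sigma)^{1/2}q$. The logits are $\langle y,g_j\rangle$, and $\mathbb Eyy^\top=\Sigma$. For symmetric $M$, the fourth moments of the sphere give $\operatorname{Var}(d\,q^\top Mq)\le2\|M\|_F^2$. Also $\|\Sigma\|_F^2\le\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma=o(\log^2N)$. Hence $\|y\|^2=(2\gamma+o(1))\log N$ uniformly on a set $\Omega_0$ of queries with $\sigma(\Omega_0)\to1$.

Define $Y_j=N^{-1}e^{\langle y,g_j\rangle-\|y\|^2/2}$, which has mean $1/N$ given $q$. Weighting the law of $g_j$ by $NY_j$ turns it into the law of $y+g$, with $g$ standard Gaussian. We call this the tilted law. Under it, uniformly on $\Omega_0$,
$$\log Y_j=\tfrac12\|y\|^2+\langle y,g\rangle-\log N=-(1-\gamma)\log N+o(\log N)\quad\text{in probability.}\tag{5}$$
Lemma A.1 with $\tau=N^{-(1-\gamma)/2}$ now gives $\mathbb E|\sum_jY_j-1|\to0$ uniformly on $\Omega_0$. Therefore, with probability tending to one over the keys,
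$$\sum_jY_j=\frac Z{Ne^{\|y\|^2/2}}\in\Big[\frac23,\frac32\Big]\quad\text{for all but an }o(1)\text{ fraction of queries.}\tag{6}$$

*Lower bound.* Choose a smooth $f$ on $[0,\infty)$ with $f(0)=\log N$, $f'(0)=0$ and $0\le f''\le1$. Require $f''(t)=1$ for $t^2\le(1+\gamma)\log N$ and $f''(t)=0$ for $t^2\ge2\log N$. Then $G(q)=f(\|y\|)$ is smooth and convex on $\mathbb R^d$, and
$$G-\langle q,\nabla G\rangle=\log N-\int_0^{\|y\|}tf''(t)\,dt\ge0.$$
By (2), $D^2G\succeq0$ everywhere. On $\Omega_0$, for large $N$, we have $G=\log N+\|y\|^2/2$ and
$$D^2G=d\,\Sigma|_{q^\perp}+mI,\qquad m=\log N-\tfrac12\|y\|^2=(1-\gamma+o(1))\log N.$$
Eigenvalue interlacing and concavity of the logarithm give
$$2\Lambda_G\ge(d-1)\log\Big(1+\frac md\Big)+\frac{\log\det(I+\Sigma)-\log(1+\|\Sigma\|_{\rm op})}{1+m/d}=2\ell_N-o(\log N).$$
Here we used $m/d\to0$ and $\log\det(I+\Sigma)\le\operatorname{tr}\Sigma=O(\log N)$. By (1) and (6), Proposition A.3 applies to every $\varepsilon$-accurate replacement with $\delta=36\varepsilon^2+o(1)$.

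*Upper bound.* Let $M=\Sigma(I+\Sigma)^{-1}$, and let
$$\lambda(x)=\tfrac12x^\top Mx-\tfrac12\log\det(I+\Sigma)$$
be the log density ratio of $\mathcal N(0,I+\Sigma)$ to $\mathcal N(0,I)$. Over $q$ and $g$, the variable $\lambda(y+g)$ has mean
$$K=\tfrac12\operatorname{tr}\Sigma-\tfrac12\log\det(I+\Sigma).$$
The matrix $M$ commutes with $\Sigma$ and satisfies $M\preceq I$ and $M\preceq\Sigma$. Each of $y^\top My$, $y^\top Mg$ and $g^\top Mg$ therefore has variance $O(\|\Sigma\|_F^2)$. Thus $\lambda(g_j)=K+o(\log N)$ in probability under the tilted law.

Fix $0<\zeta<1-\gamma$ and let $J=\{j:\lambda(g_j)\ge K-\zeta\log N\}$. Since $\mathbb Ee^{\lambda(g_j)}=1$ under the original law, $|J|\le N^{1+2\zeta}e^{-K}$ with probability tending to one. Set $\pi_j=N^{\gamma-1+\zeta}$ on $J$ and $\pi_j=N^{-2}$ elsewhere.

On the queries in (6), $p_j\le\frac32Y_j$. There, $p_j>\pi_j$ implies that $j\notin J$ or $Y_j>\frac23N^{\gamma-1+\zeta}$. By (5) and the concentration of $\lambda$, this event has tilted probability $o(1)$. That probability equals the expected sum of the $Y_j$ over the tokens for which the event occurs. Hence $\mathbb E_\sigma\sum_jp_j\mathbf 1\{p_j>\pi_j\}\to0$ in probability, and Theorem 3.1 gives
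$$s^\star\le N^{o(1)}\sum_j\sqrt{\pi_j}\le N^{o(1)}\big(N^{(1+\gamma)/2+3\zeta}e^{-K}+1\big)=e^{\ell_N}N^{3\zeta+o(1)}.$$
Since $\zeta$ is arbitrary, the claim follows. ∎

### A.6 Gaussian queries

*Proof of Theorem 3.3.* Multiply queries by $\Sigma_Q^{-1/2}$ and keys by $\Sigma_Q^{1/2}$. We may then assume that $q=\bar q+g$, with $g$ standard Gaussian and $\|\bar q\|=R$.

*Lower bound.* Given an $\varepsilon$-accurate replacement, let $\Phi=\max\{\log Z',\log2Z\}$ and $\varphi_i=\Phi-\langle q,k_i'\rangle$. Each $\varphi_i$ is nonnegative, convex and Lipschitz. Put
$$S=\sum_ie^{-\varphi_i}=\min\{1,Z'/(2Z)\},\qquad a_i=\mathbb Ee^{-\varphi_i},\qquad A=\sum_ia_i=\mathbb ES.$$
Lemma 2.2 gives $|S-\frac12|\le3\,\mathrm{err}$, so $A\ge\frac14$. Let $\mathbb E_i$ denote expectation under $e^{-\varphi_i}Q/a_i$, and let $K_i$ be the relative entropy of this law with respect to $Q$. Both $K_i$ and $\mathbb E_i\varphi_i$ are nonnegative, and
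$$\sum_ia_i(K_i+\mathbb E_i\varphi_i)=\sum_ia_i\log(1/a_i)\le A\log(4s).\tag{7}$$

The function $H_\Phi=\Phi-\langle q,\nabla\Phi\rangle$ equals $\varphi_i-\langle q,\nabla\varphi_i\rangle$ for every $i$. Almost everywhere, it is either $H+\log2$ or the entropy of the replacement's row. It is therefore nonnegative, and by (1) it is at least $H_0$ outside an event of probability $37\varepsilon^2$. Hence $\mathbb E[SH_\Phi]\ge(A-37\varepsilon^2)H_0\ge AH_1$. Gaussian integration by parts gives
$$AH_1\le\sum_ia_i\mathbb E_i\varphi_i+\mathbb E\langle q,\nabla S\rangle=\sum_ia_i\mathbb E_i\varphi_i+\mathbb E[S\langle\bar q,g\rangle]+\mathbb E\big[S(\|g\|^2-d)\big].$$
In the last two terms we may replace $S$ by $S-\frac12$. By Cauchy–Schwarz, they are at most $3\varepsilon R$ and $3\varepsilon\sqrt{2d}$. Using (7) and dividing by $A$ proves the first bound.

For the second bound, the Brascamp–Lieb inequality [16] states that a standard Gaussian reweighted by a log-concave function has covariance at most $I$. The variational formula for relative entropy, applied to linear functions, gives $\|\mathbb E_ig\|^2\le2K_i$. Thus $\mathbb E_i\|g\|^2-d\le2K_i$, and the last term above is also at most $2\sum_ia_iK_i$. Now (7) gives $H_1\le2\log(4s)+12\varepsilon R$.

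*Upper bound.* Let $\rho^2=d+R^2$ and $\Delta=C_1(\sqrt{bH_0}+b)$, where $C_1$ is large in terms of a small constant $c$. If $H_0\le\Delta$, keep everything. Otherwise set
$$\alpha=\min\{c\varepsilon R,\ H_0-\Delta\},\qquad\beta=\min\{c\varepsilon\rho,\ \tfrac12(H_0-\Delta-\alpha)\}.$$
Keep each token independently with probability $e^{-\alpha-\beta}$. Add $\alpha\bar q/R^2+\sqrt{2\beta}\,g_j/\rho$ to its key, where the $g_j$ are independent standard Gaussians. Terms containing $\alpha$ are omitted when $R=0$. Define
$$e_1=\alpha\langle g,\bar q\rangle/R^2,\qquad e_2=\beta\big(\|q\|^2/\rho^2-1\big).$$
These have $L^2$ norms at most $c\varepsilon$ and $2c\varepsilon$. Thus $|e_1|,|e_2|\le1$ outside an event of probability $5c^2\varepsilon^2$.

Fix a query with $|e_1|,|e_2|\le1$. Token $j$ contributes $e^{e_1+e_2}Y_j$ to $Z'/Z$, where the $Y_j$ are independent with mean $1/N$. Under the law weighted by $NY_j$, the variable $\log Y_j$ is Gaussian with mean $\alpha+2\beta+e_2-H_0\le1-\Delta$ and variance $2(\beta+e_2)\le H_0+2$. For $C_1$ large, $Y_j$ therefore exceeds $\tau=(c\varepsilon^2)^2$ with weighted probability at most $c\varepsilon^2$.

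Lemma A.1 bounds the expected norms of $\sum_j(Y_j-\frac1N)$ and $\sum_j(Y_j-\frac1N)v_j$ by $3c\varepsilon^2$ each. By Lemma 2.2, the error is at most $2|e^{e_1+e_2}-1|$ plus $e^2$ times the sum of these norms, and it is always at most $2$. Hence $\mathbb E\,\mathrm{err}^2=O(c\varepsilon^2)\le\varepsilon^2/4$ for small $c$.

By Markov's inequality, some outcome is $\varepsilon$-accurate and has size at most $4e^{H_0-\alpha-\beta}$. Finally,
$$H_0-\alpha-\beta\le\max\big\{H_0-c\varepsilon(R+\rho),\ \tfrac12(H_0-c\varepsilon R),\ 0\big\}+\Delta,$$
and $\rho\ge\sqrt d$. ∎

## B Related Work

The distinction between forced and free weights is taken from Shi and Gu [1], whose selection analysis concerns subsets at a single query. Zweiger et al. [2] formulate mass preservation under concatenation. They motivate their biases by noting that a shorter bias-free cache has the wrong mass at $q=0$. This rules out exact matching at all queries, and it leaves open the cost of approximate matching at typical ones. Kanwat [5] folds their biases into the keys. Theorems 2.4 and 3.3 limit every such procedure under our query models.

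Attention coresets [6, 8] and the minimax analysis of Haverbeck et al. [7] control the normalized output, which is unchanged when all weights are multiplied by a common factor. Their summaries need that factor to recover the mass. Their lower bounds also apply to weighted summaries, so they do not separate forced from free weights.

Several ingredients of our construction are known. The dependence of $\mathbb Ee^{\langle q,\xi\rangle}$ on $\|q\|$ alone, for isotropic $\xi$, underlies positive random features [19]. A sum of $s$ independent exponentiated centered Gaussians concentrates until its value is about $s^2$, which is the freezing transition of the random energy model [17]. Our truncation argument follows the analysis of importance sampling in [18]. The lower bound shows that arbitrary correlations and variances cannot improve this exponent.

On the geometric side, the exponent $(d-1)/2$ and the square root of the curvature determinant are classical in polytope approximation in fixed dimension [20, 21]. Lemma A.2 is a spherical relative of the inverse logarithmic Sobolev inequality [12], which Caglar et al. [13] derived from the functional Santaló inequality. We use Fathi's entropic form [11]. Its sharp constant keeps the additive loss in Proposition A.3 independent of the dimension and of the keys.

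## C Limitations

The lower bounds come from preserving mass against a continuation whose mass is comparable to that of the prefix. They do not apply to the prefix output in isolation. They also do not prevent a cache trained end to end from compensating in one head for errors in another.

Our upper and lower bounds match for the caches of Theorems 2.3 and 2.5, in the regimes stated there. For an arbitrary cache, Theorems 2.4 and 3.1 can leave a gap, and we do not determine $s^\star$ in general. Theorem 2.5 excludes $\gamma\ge1$. The two sides of Theorem 3.3 have different constants, and its converse is proved only for equal keys.

Theorem 3.1 extends to queries on any fixed centered ellipsoid by a linear change of variables. It does not cover normalization gains and rotary embeddings that together produce a different ellipsoid at each position. Its dependence on $\varepsilon$ is not optimized and is too large to guarantee savings at current context lengths.
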